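# Tree Ensembles Extrapolate from Sparse Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are often trained on short documents and then used on long ones. With binary features, this means training on vectors with a small fraction $p$ of ones and testing on dense vectors. The two distributions barely overlap, so guarantees based on density ratios say nothing. In this paper, we determine the cost of this shift when the target is a sum of decision trees with $s$ leaves in total. We prove a Remez-type inequality that loses a factor $s^{O(\log(1/p))}$ at constant accuracy, whatever the dimension, the depth, and the leaf values. This exponent is optimal. We also give a linear program that turns any predictor sufficiently accurate on sparse inputs into one accurate on dense inputs, without any dense label. Our main lemma also yields the optimal exponent in the reverse Bonami–Beckner inequality for sparse functions.

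## 1 Introduction

Labels are often easier to obtain for simple inputs. A sentence is quicker to annotate than a report, and the effect of a few simultaneous interventions is easier to measure than that of many. One would like to learn from such inputs and predict on the complicated ones.

Let us represent an input by the set $x\subseteq[n]$ of features, say words, that it contains. Let $\mu_p$ be the distribution under which each word is present independently with probability $p$. We train under $\mu_p$ with $p$ small and test under the uniform distribution $\mu_{1/2}$. The density ratio at a typical test point is exponential in $n$, so any guarantee has to come from the structure of the target.

In this paper, the target is a *tree ensemble*, such as the score of a random forest or of a boosted model. Two difficulties arise. First, the trees can be deep, and their leaves can nearly cancel each other on sparse inputs without canceling on dense ones. Second, the trained predictor $h$ need not be a tree ensemble, and its values on dense inputs can be arbitrary. To predict at a dense point $x$, we therefore proceed as follows:

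1. draw two lists of sparse documents by deleting words of $x$ at random;
2. evaluate $h$ on the union of each document of the first list with each document of the second;
3. find an affine combination of the columns of this table that is as close to constant as possible, and return the constant.

**Contributions.** In detail,

- we prove that **the value of an ensemble at a document is controlled by its values after random deletions**, with no dependence on the dimension or on the size of the coefficients (Theorem 1);
- we show that **the procedure above extrapolates any black-box predictor**, with a number of queries that does not depend on $n$ (Theorem 2);
- we deduce that **learning under $\mu_{1/2}$ from noisy examples drawn from $\mu_p$ takes $(s/\epsilon)^{\Theta(\log(1/p))}$ examples**, up to a factor $\log n$ (Theorem 3);
- we obtain **the optimal exponent in the reverse Bonami–Beckner inequality** (Theorem 4).

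**Related work.** Abbe et al. (2023) study extrapolation from Boolean inputs of small Hamming weight, and show that several architectures favor interpolators of minimal degree. Kalavasis et al. (2024) prove transfer inequalities beyond bounded density ratios. On the hypercube, these concern polynomials of low degree and small influences, and a tree ensemble need have neither property. Biased examples are known to help in learning juntas (Arpe and Mossel, 2008) and trees of logarithmic depth (Kalai et al., 2009). Those classes can be identified exactly, after which transfer is automatic. Medvedev et al. (2026) develop a general framework for helpful shifts. In their experiment on parities, a network trained on biased inputs alone does not generalize to uniform ones.

Technically, the closest work comes from population recovery (Wigderson and Yehudayoff, 2012). Let $T_\nu$ be the noise operator and let $f$ be supported on $k$ points. Lovett and Zhang (2015) proved
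$$\|T_\nu f\|_1\ge k^{-O(\log\log k+\log(1/\nu))}\|f\|_1,$$
and De et al. (2016) obtained the factor $k^{-\tilde O(1/\nu^4)}$. The first loss is superpolynomial in $k$, and the second exponent is polynomial in $1/\nu$. We obtain $k^{-O(\log(2/\nu))}$. We borrow three ideas from these papers: isolating points by repeated halving, damping distant points, and Möbius inversion on a small downset. The new ingredient is to alternate halving with the deletion of random blocks of coordinates.

The resulting lemma is a quantitative counterpart of the theorem of Frankl and Pach (1983) on null designs. Our linear program follows the principle of adaptive filtering (Harchaoui et al., 2015): when a reproducing filter of small norm exists, one can fit a filter to the data without knowing it.

## 2 Extrapolation for tree ensembles

In this section, we describe the models, the sampling, and the extrapolation procedure. We identify $\{0,1\}^n$ with the subsets of $[n]$, and $\log$ is in base $2$.

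### 2.1 Models

For disjoint $P,Q\subseteq[n]$, the *term* $t_{P,Q}(y)=\mathbf 1\{P\subseteq y,\ Q\cap y=\emptyset\}$ requires the presence of the words in $P$ and the absence of those in $Q$.

**Definition 1 (Ensemble).** An *ensemble of size $s$* is a function $f=\sum_{j=1}^s c_j\,t_{P_j,Q_j}$, with arbitrary real coefficients $c_j$.

Every sum of regression trees with $s$ leaves in total has this form. We will work with the *absence indicators* $e_M(y)=\mathbf 1\{M\cap y=\emptyset\}$. They satisfy
$$e_M(y\cup z)=e_M(y)\,e_M(z),\qquad\text{and}\qquad e_M(x)=\mathbf 1\{M=\emptyset\}\ \text{ if } M\subseteq x. \tag{1}$$

**Definition 2 (Order).** Let $r\ge1$ be an integer. A function *has order $r$ at $x$* if its restriction to the subsets of $x$ belongs to $V_X=\operatorname{span}\{e_M:M\in X\}$, for some family $X$ of at most $2^r$ subsets of $x$ with $\emptyset\in X$.

The order limits the number of sets $M$, but not their sizes.

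**Proposition 1 (Order of an ensemble).** *Let $f$ be an ensemble of size $s$.*

*(i) If $|P_j|\le k$ for all $j$, then $f$ has order $k+\lceil\log(s+1)\rceil$ at every $x$.*

*(ii) For any $\delta\in(0,1)$, $f$ has order $\lceil\log(2s/\delta)\rceil$ at $x\sim\mu_{1/2}$ with probability at least $1-\delta$.*

### 2.2 Sampling

For $\theta\in(0,1)$, a *$\theta$-thinning* of $x$ keeps each word of $x$ independently with probability $\theta$. If $x\sim\mu_{1/2}$ and $\theta=2p$, the thinning has law $\mu_p$. Throughout, we set
$$\rho=1-\sqrt{1-\theta}\ \ge\ \theta/2 .$$
With this choice, **the union of two independent $\rho$-thinnings of $x$ is a $\theta$-thinning of $x$.**

### 2.3 Linear program

The procedure receives a document $x$, a predictor $h$, and parameters $\theta,r,\delta$. It sets
$$K=(16/\theta)^{8r},\qquad m=\lceil K^2\log(4/\delta)\rceil,$$
and draws independent $\rho$-thinnings $y_1,\dots,y_m,z_1,\dots,z_m$ of $x$. It then solves
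$$\min_{a\in\mathbb R^m,\ \gamma\in\mathbb R}\ \max_{1\le i\le m}\Bigl|\sum_{j=1}^m a_j\,h(y_i\cup z_j)-\gamma\Bigr|\quad\text{subject to}\quad\sum_{j=1}^m a_j=1,\quad\|a\|_1\le K. \tag{2}$$
The output $\hat\gamma(x)$ is the value of $\gamma$ in any minimizer. Problem (2) is a linear program with $O(m)$ variables and constraints. The queries to $h$ are non-adaptive, and each is a $\theta$-thinning of $x$.

## 3 Main results

Section 3.1 contains the inequality, and Section 3.2 the guarantee for $\hat\gamma$. Complete proofs are in the supplementary material.

### 3.1 A Remez-type inequality

The classical Remez inequality bounds a polynomial in terms of its values on a small set. Our first result is of this kind, with the order in place of the degree.

**Theorem 1 (Remez-type inequality).** *Suppose that $u$ has order $r$ at $x$. Let $y$ be a $\theta$-thinning of $x$, and set $\kappa=(8/\theta)^{8r}$. Then*
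$$\mathbb P\bigl(|u(y)|\ge|u(x)|/\kappa\bigr)\ge\frac1{2\kappa}.$$

Only the numerical constants can be improved. Indeed, if $|x|=r$, then $u=\prod_{i\in x}(1-e_{\{i\}})$ has order $r$ and $u(x)=1$, but $u(y)\neq0$ with probability only $\theta^r$.

Averaging over $x$ and using Proposition 1 gives two transfer inequalities.

**Corollary 1 (Transfer).** *Let $u$ be an ensemble of size $s$.*

*(i) Let $p\in(0,1/2)$, $\delta\in(0,1)$, and $\kappa=(4/p)^{8\lceil\log(2s/\delta)\rceil}$. For every $t\ge0$,*
$$\mu_{1/2}(|u|>t)\le\delta+2\kappa\,\mu_p(|u|>t/\kappa).$$

*(ii) Suppose that $|P_j|\le k$ for all $j$. Let $x$ have any distribution, and let $y$ be a $\theta$-thinning of $x$. With $\kappa=(8/\theta)^{8(k+\lceil\log(s+1)\rceil)}$,*
$$\mathbb E[u(x)^2]\le2\kappa^3\,\mathbb E[u(y)^2].$$

Part (i) places no restriction on the terms. Part (ii) allows each term to require the absence of any number of words.

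### 3.2 Accuracy of $\hat\gamma$

Corollary 1 applies to $u=h-f$ only when $h$ is itself a small ensemble. The next result removes this requirement.

**Theorem 2 (Accuracy of $\hat\gamma$).** *Suppose that $f$ has order $r$ at $x$. With probability at least $1-\delta$ over the thinnings, for every function $h$,*
$$|\hat\gamma(x)-f(x)|\le2K^2\max_{i,j}\,\bigl|h(y_i\cup z_j)-f(y_i\cup z_j)\bigr|.$$

If $x\sim\mu_{1/2}$ and $\theta=2p$, each query has law $\mu_p$. Proposition 1 and a union bound then give the following.

**Corollary 2 (Black-box extrapolation).** *Let $f$ be an ensemble of size $s$, let $h$ be any function, and let $p,\delta\in(0,1/2)$. Run the procedure on $x\sim\mu_{1/2}$ with $\theta=2p$ and $r=\lceil\log(2s/\delta)\rceil$. Then $K,m\le(s/\delta)^{O(\log(1/p))}$ and, for every $t\ge0$,*
$$\mathbb P\bigl(|\hat\gamma(x)-f(x)|>t\bigr)\le2\delta+m^2\,\mu_p\Bigl(|h-f|>\frac{t}{2K^2}\Bigr).$$

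**Any learner can be used.** For fixed $p$, Corollary 2 is a polynomial-time reduction. It converts a learner that reaches inverse polynomial error under $\mu_p$ into a learner under $\mu_{1/2}$ that sees only sparse examples. The form of its hypothesis does not matter.

**Exact predictions.** Take $t=0$. If $h$ differs from $f$ on a set of $\mu_p$-measure at most $\delta/m^2$, then $\hat\gamma(x)=f(x)$ exactly, with probability at least $1-3\delta$.

### 3.3 Sketch of the proof

Write $u=\sum_M c(M)e_M$, so that $u(x)=c(\emptyset)$. We split the thinning into two halves. With probability at least $1/2$, the first half makes $e_M$ vanish for all $M\in X$ larger than $3r/\theta$. Under the second half, the correlations of $u$ with products of centered coordinates are sums of damped coefficients over all $M\supseteq S$. We need one of these sums to be large for a small set $S$.

To find $S$, we draw a random block of coordinates. If most of the mass of $|c|$ follows the majority pattern on this block, we delete the block, and little cancellation occurs. Otherwise, we fix one coordinate of the block to its minority value, which halves the support. Choosing that coordinate among all coordinates could cost a factor of order $r/\theta$ per halving, hence $(r/\theta)^r$ in total. Choosing it inside the block **removes the factor $r$ from the cost of each halving**.

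For Theorem 2, duality turns Theorem 1 into weights $b$ of small norm such that $\sum_i b_i f(y_i\cup z)=f(x)$ for *every* $z\subseteq x$. These weights are unknown to the procedure. Their existence nevertheless forces every nearly constant affine combination of the columns to be close to $f(x)$.

## 4 Consequences for learning

We now apply these tools to regression from sparse examples (Section 4.1) and to the noise operator (Section 4.2).

### 4.1 Learning from sparse examples

Let $f$ be an unknown ensemble of size $s$ with $|c_j|\le1$ and $|f|\le1$. We observe independent pairs $(y,Y)$ with $y\sim\mu_p$, $|Y|\le1$, and $\mathbb E[Y\mid y]=f(y)$. Let $N^\star$ be the least number of pairs from which some estimator, for every such model, returns with probability at least $2/3$ a function $g$ satisfying $\mathbb E_{\mu_{1/2}}[(g-f)^2]\le\epsilon$.

**Theorem 3 (Sample complexity).** *There is an absolute constant $C$ such that, for $0<p\le1/16$, $0<\epsilon\le1/10$, and $n\ge\log(s/\epsilon)$,*
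$$\frac13\Bigl(\frac{s}{40\epsilon}\Bigr)^{\frac14\log(1/p)}\le N^\star\le\Bigl(\frac s\epsilon\Bigr)^{C\log(1/p)}\log n .$$

It matters that the regression function is the score of the ensemble. **Thresholded scores can require exponentially many examples.** To see this, take disjoint sets $Q_1,\dots,Q_s$ of size $w=\lceil\log(2s)\rceil$, and let $F=\mathbf 1\{\sum_j e_{Q_j}>0\}$. Then $\mu_{1/2}(F=0)\ge1/2$, whereas for $p\le1/16$,
$$\mu_p(F=0)\le\exp\bigl(-s(1-p)^w\bigr)\le\exp(-s^{0.9}/2).$$
Thus $\exp(\Omega(s^{0.9}))$ sparse examples are needed to distinguish $F$ from the constant $1$.

### 4.2 The noise operator

For $\nu\in(0,1)$, let $T_\nu f(z)=\mathbb E[f(z\oplus\xi)]$, where $\xi\sim\mu_{(1-\nu)/2}$. We write $\|f\|_1=\sum_z|f(z)|$.

**Theorem 4 (Reverse Bonami–Beckner inequality).** *If $f:\{0,1\}^n\to\mathbb R$ is supported on at most $k$ points, with $k\ge2$, then*
$$\|T_\nu f\|_1\ge(\nu/6)^{14\lceil\log k\rceil}\,\|f\|_1 .$$

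Again, only the constants can be improved. If $f$ is the parity on a subcube with $k$ points and zero elsewhere, then $\|T_\nu f\|_1=\nu^{\log k}\|f\|_1$.

In noisy population recovery, $f$ is the difference of two sparse distributions. Theorem 4 says that noise shrinks their total variation distance by a factor of at most $k^{O(\log(2/\nu))}$.

## 5 Conclusion

We showed that the values of a tree ensemble on sparse inputs stably determine its values on most dense inputs, and we found the exponent of the loss up to a constant factor. The extrapolation can be carried out by a linear program on top of any predictor.

Our constants are far too large for practical use, and it would be interesting to find the best ones. We also do not give an efficient algorithm for fitting an ensemble under $\mu_p$: Theorem 3 is statistical, and Corollary 2 is a reduction to that problem.

---

# Supplementary material

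## Organization of the supplementary material

Section A contains the combinatorial lemma on which everything rests. Proposition 1 and Theorem 1 are proved in Section B, and Theorem 2 in Section C. Sections D and E contain the proofs of Theorems 3 and 4.

**Notation.** For a real function $c$ on the subsets of $[n]$, we set
$$\|c\|_1=\sum_M|c(M)|,\qquad c^\uparrow(S)=\sum_{M\supseteq S}c(M).$$
For a family $Y$ of sets, $c|_Y$ is equal to $c$ on $Y$ and to zero elsewhere.

## A Sums over supersets

**Lemma 1 (A large sum over supersets).** *Let $r\ge1$ be an integer and let $B\ge2$. Suppose that $c$ is supported on at most $2^r$ sets, each of size at most $Br$. Then there is a set $S$ such that*
$$|S|\le5r\qquad\text{and}\qquad|c^\uparrow(S)|\ge(11B)^{-3r}\,\|c\|_1 .$$

*Proof.* We may assume that $c\neq0$. Set $\ell=\lceil\ln B\rceil$ and $\sigma=1-1/r$, with the convention $0^0=1$. We modify a function $d$, initially equal to $c$, by two operations:

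- a *restriction* replaces $d$ by $d|_Y$, where $Y$ is $\{M:i\in M\}$ or $\{M:i\notin M\}$ for some $i$;
- a *deletion* of $G\subseteq[n]$ replaces $d$ by $M'\mapsto\sum_{M:\,M\setminus G=M'}d(M)$.

Neither operation increases the size of the support or the largest size of a set in it. We stop after exactly $r\ell$ deletions. When $d$ has support $X$ and $j$ deletions remain, we track
$$\Phi=\frac{\|d\|_1}{|X|}\qquad\text{and}\qquad\Psi=\sum_{M\in X}(1+\sigma^j)^{|M|}.$$
Since $\sigma^{r\ell}\le e^{-\ell}\le1/B$, we initially have
$$\Phi\ge2^{-r}\|c\|_1\qquad\text{and}\qquad\Psi\le2^r(1+1/B)^{Br}\le2^re^r. \tag{3}$$

*Choice of a block.* Suppose that $j\ge1$. For each $i\in[n]$, let $X_i$ be the smaller of $\{M\in X:i\in M\}$ and $\{M\in X:i\notin M\}$, with ties broken arbitrarily. Then
$$|X_i|\le|X|/2\qquad\text{and}\qquad\sum_i|X_i|\le\sum_{M\in X}|M|\le Br|X|.$$
Let $G$ contain each coordinate independently with probability $1/r$, and set
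$$W_G=\sum_{i\in G}|X_i|,\qquad\Psi_G=\sum_{M\in X}(1+\sigma^{j-1})^{|M\setminus G|}.$$
We have $\mathbb E[W_G]\le B|X|$. We also have $\mathbb E[\Psi_G]=\Psi$, because $(1-\sigma)+\sigma(1+\sigma^{j-1})=1+\sigma^j$. Hence some $G$ satisfies
$$\frac{\Psi_G}{\Psi}+\frac{W_G}{\ell B|X|}\le1+\frac1\ell .$$
We fix such a $G$. Both summands are non-negative, so
$$\Psi_G\le(1+1/\ell)\,\Psi\qquad\text{and}\qquad W_G\le(\ell+1)B|X|. \tag{4}$$

*One step.* Let $Y=\bigcup_{i\in G}X_i$. There are two cases.

(a) If $\|d|_Y\|_1\le\|d\|_1/3$, we delete $G$. The sets of $X\setminus Y$ all have the same intersection with $G$, so they remain distinct after the deletion. By the triangle inequality, the new norm is at least
$$\|d|_{X\setminus Y}\|_1-\|d|_Y\|_1\ge\|d\|_1/3.$$
Thus $\Phi$ is divided by at most $3$. The new value of $\Psi$ is at most $\Psi_G\le(1+1/\ell)\Psi$.

(b) Otherwise, $\sum_{i\in G}\|d|_{X_i}\|_1>\|d\|_1/3$. By (4), some $i\in G$ with $X_i\neq\emptyset$ satisfies
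$$\frac{\|d|_{X_i}\|_1}{|X_i|}\ge\frac{\|d\|_1}{3W_G}\ge\frac{\Phi}{3(\ell+1)B}.$$
We restrict $d$ to $X_i$ and leave $j$ unchanged. Thus $\Phi$ is divided by at most $3(\ell+1)B$, the value of $\Psi$ does not increase, and the support is at least halved.

In both cases $d$ remains non-zero. Case (b) therefore occurs at most $r$ times, and the process terminates. By (3), at the end,
$$\Phi\ge\bigl(2\cdot3^{\ell+1}(\ell+1)B\bigr)^{-r}\|c\|_1$$
and
$$\Psi=\sum_{M\in X}2^{|M|}\le2^re^r(1+1/\ell)^{r\ell}\le2^re^{2r}\le2^{4r}.$$

*Möbius inversion.* By the last bound, at most $2^{4r}$ sets are contained in some member of $X$, and each has size at most $4r$. The function $d^\uparrow$ vanishes on all other sets. Choose $M_0$ with $|d(M_0)|\ge\Phi$. Since
$$d(M_0)=\sum_{S_0\supseteq M_0}(-1)^{|S_0\setminus M_0|}\,d^\uparrow(S_0),$$
there is a set $S_0$, contained in a member of $X$, such that $|d^\uparrow(S_0)|\ge2^{-4r}\Phi$.

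*Back to $c$.* The set $S_0$ contains no deleted coordinate. Each restriction was made on a coordinate not yet deleted, since $X_i$ is empty for a deleted coordinate $i$. Consequently,
$$d^\uparrow(S_0)=\sum_Mc(M)\,\mathbf 1\{S_0\cup P\subseteq M,\ Q\cap M=\emptyset\}=\sum_{A\subseteq Q}(-1)^{|A|}\,c^\uparrow(S_0\cup P\cup A),$$
where $P$ and $Q$ record the restrictions, and $|P|+|Q|\le r$. One of the at most $2^r$ sets $S=S_0\cup P\cup A$ thus satisfies $|S|\le5r$ and
$$|c^\uparrow(S)|\ge2^{-5r}\Phi\ge\bigl(64\cdot3^{\ell+1}(\ell+1)B\bigr)^{-r}\|c\|_1 .$$
Finally, $3^{\ell+1}\le9B^{1.1}$ and $\ell+1\le2+\ln B\le2B^{0.9}$. The quantity in parentheses is therefore at most $1152B^3\le(11B)^3$. ∎

## B The study of thinned inputs

### B.1 Proof of Proposition 1

On the subsets of $x$, the term $t_{P,Q}$ vanishes unless $P\subseteq x$. In that case, it equals
$$e_{Q\cap x}\prod_{i\in P}(1-e_{\{i\}})=\sum_{A\subseteq P}(-1)^{|A|}\,e_{A\cup(Q\cap x)}.$$
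Counting $\emptyset$, the number of sets needed to represent $f$ is thus at most
$$N(x)=1+\sum_{j=1}^s2^{|P_j|}\,\mathbf 1\{P_j\subseteq x\}.$$
In case (i), $N(x)\le(s+1)2^k$. In case (ii), $\mathbb E[N(x)]=1+s\le2s$, and we conclude by Markov's inequality. ∎

### B.2 Proof of Theorem 1

Write $u=\sum_{M\in X}c(M)e_M$ as in Definition 2. By (1), $u(x)=c(\emptyset)$, which we may assume to be non-zero. Write $y=y'\cup z$, where $y'$ and $z$ are independent $\rho$-thinnings of $x$.

*The first half removes the large sets.* Let $X'=\{M\in X:M\cap y'=\emptyset\}$. A given $M\in X$ belongs to $X'$ with probability $(1-\rho)^{|M|}$. By a union bound over at most $2^r$ sets, with probability at least $1/2$,
$$(1-\rho)^{|M|}\ge2^{-r-1}\quad\text{for all }M\in X'. \tag{5}$$
Fix $y'$ such that (5) holds. Every $M\in X'$ then has size at most $(r+1)(\ln2)/\rho\le3r/\theta$. Set
$$v(z)=u(y'\cup z)=\sum_{M\in X'}c(M)e_M(z),\qquad A=\sum_{M\in X'}|c(M)|.$$
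We have $|v|\le A$. Since $\emptyset\in X'$, we also have $A\ge|u(x)|>0$.

*The second half detects a large sum.* Define $d(M)=c(M)(1-\rho)^{|M|}$ on $X'$, and $d=0$ elsewhere. By (5), $\|d\|_1\ge4^{-r}A$. Lemma 1 with $B=3/\theta$ gives a set $S$ with $|S|\le5r$ and
$$|d^\uparrow(S)|\ge(\theta/33)^{3r}\,4^{-r}A .$$
In particular $S\subseteq x$. Consider
$$g(z)=\prod_{i\in S}\Bigl(1-\frac{\mathbf 1\{i\in z\}}{\rho}\Bigr),$$
which satisfies $|g|\le\rho^{-5r}$. Each factor has mean zero, and equals $1$ when $i\notin z$. By independence,
$$\mathbb E[g(z)e_M(z)]=(1-\rho)^{|M|}\,\mathbf 1\{S\subseteq M\}.$$
Hence $\mathbb E[g(z)v(z)]=d^\uparrow(S)$. Using $\rho\ge\theta/2$ and $2^5\cdot33^3\cdot4<2^{23}$, we obtain
$$\mathbb E|v(z)|\ge\rho^{5r}|d^\uparrow(S)|\ge\Bigl(\frac{\theta^8}{2^{23}}\Bigr)^rA=\frac{2^rA}{\kappa}\ge\frac{2A}\kappa .$$
On the other hand, $\mathbb E|v(z)|\le A/\kappa+A\,\mathbb P(|v(z)|\ge A/\kappa)$. Therefore $|v(z)|\ge A/\kappa\ge|u(x)|/\kappa$ with probability at least $1/\kappa$. Multiplying by the probability of (5) finishes the proof. ∎

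## C The study of $\hat\gamma$

We use the $\varepsilon$-net theorem of Blumer et al. (1989), in the following form. Consider a family of events of VC dimension at most $D$, and an independent sample of size at least
$$\max\Bigl\{\frac4\varepsilon\log\frac2\eta,\ \frac{8D}\varepsilon\log\frac{13}\varepsilon\Bigr\}.$$
With probability at least $1-\eta$, the sample meets every event of the family whose probability exceeds $\varepsilon$.

**Lemma 2 (Reproducing weights).** *Let $X$ be as in Definition 2, and let $y_1,\dots,y_m$ be independent $\rho$-thinnings of $x$. With probability at least $1-\delta/2$, there is $b\in\mathbb R^m$ such that $\|b\|_1\le K$ and*
$$\sum_{i=1}^m b_i\,u(y_i)=u(x)\quad\text{for all }u\in V_X .$$

*Proof.* Let $u\in V_X$ satisfy $u(x)=1$. We apply Theorem 1 at rate $\rho$, noting that $(8/\rho)^{8r}\le K$. It shows that one of the events $\{u\ge1/K\}$ and $\{u\le-1/K\}$ has probability at least $1/(4K)$.

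These events are preimages of halfspaces under $y\mapsto(e_M(y))_{M\in X}$. They therefore form a family of VC dimension at most $2^r+1$. Take $\varepsilon=1/(5K)$ and $\eta=\delta/2$. Since $K\ge2^{32r}$, we have
$$20K\log(4/\delta)\le m\qquad\text{and}\qquad40K(2^r+1)\log(65K)\le K^2\le m.$$
By the $\varepsilon$-net theorem and homogeneity, with probability at least $1-\delta/2$,
$$|u(x)|\le K\max_i|u(y_i)|\quad\text{for all }u\in V_X .$$
On this event, $(u(y_i))_{i\le m}\mapsto u(x)$ is a well-defined linear functional of norm at most $K$ on a subspace of $(\mathbb R^m,\|\cdot\|_\infty)$. The Hahn–Banach theorem extends it to $\mathbb R^m$ with the same norm, which gives $b$. ∎

*Proof of Theorem 2.* Let $X$ witness that $f$ has order $r$ at $x$. With probability at least $1-\delta$, Lemma 2 provides weights $b$ for the $y_i$ and weights $a^\star$ for the $z_j$. The constant function $e_\emptyset$ belongs to $V_X$, so both vectors sum to one.

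By (1), for any $z\subseteq x$, the function $y\mapsto f(y\cup z)$ belongs to $V_X$. Its value at $x$ is $f(x)$. The matrix $F_{ij}=f(y_i\cup z_j)$ therefore satisfies
$$b^\top F=f(x)\mathbf 1^\top\qquad\text{and}\qquad Fa^\star=f(x)\mathbf 1 . \tag{6}$$

Set $H_{ij}=h(y_i\cup z_j)$ and $\Delta=\max_{i,j}|H_{ij}-F_{ij}|$. By (6), the pair $(a^\star,f(x))$ is feasible for (2), with objective at most $K\Delta$. Any minimizer $(a,\hat\gamma)$ thus satisfies $\|Ha-\hat\gamma\mathbf 1\|_\infty\le K\Delta$.

Now $b^\top\mathbf 1=1$, and $b^\top Fa=f(x)\mathbf 1^\top a=f(x)$. Hence
$$|\hat\gamma-f(x)|=\bigl|b^\top(\hat\gamma\mathbf 1-Ha)+b^\top(H-F)a\bigr|\le K\cdot K\Delta+K^2\Delta=2K^2\Delta.\qquad∎$$

## D The study of $N^\star$

### D.1 Upper bound

Let $\eta\in(0,1)$, to be chosen below, and set $L=\lceil(2/p)\ln(s/\eta)\rceil$. Let $\mathcal G$ be the set of ensembles of size $s$ whose terms have $|P|+|Q|\le L$ and whose coefficients are multiples of $\eta/s$ in $[-1,1]$. Then
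$$\log|\mathcal G|\le s\bigl(L\log(2n+1)+\log(3s/\eta)\bigr).$$

A term with $|P|+|Q|>L$ has $L^2(\mu_p)$-norm at most $(1-p)^{L/2}\le\eta/s$. Dropping these terms from $f$, and rounding the other coefficients toward zero, changes each summand by at most $\eta/s$ in $L^2(\mu_p)$. Some member of $\mathcal G$ is therefore within $\eta$ of $f$.

Let $g$ minimize the empirical square loss over $\mathcal G$. The losses are bounded by $(s+1)^2$. By Hoeffding's inequality and a union bound, $O(s^4\eta^{-4}\log|\mathcal G|)$ examples ensure that, with probability at least $2/3$, the risk of $g$ is within $\eta^2$ of the best risk in $\mathcal G$. Since $f$ is the regression function, this gives
$$\mathbb E_{\mu_p}[(g-f)^2]\le2\eta^2.$$

We apply Corollary 1(i) to $u=g-f$, which has size $2s$, with $\delta=\epsilon/16$ and $t^2=\epsilon/2$. By Markov's inequality,
$$\mu_{1/2}(|u|>t)\le\frac\epsilon{16}+\frac{8\kappa^3\eta^2}{\epsilon}.$$
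Choose $\eta^2=\epsilon^2/(128\kappa^3)$, so that the right-hand side equals $\epsilon/8$. After clipping $g$ to $[-1,1]$, its mean squared error under $\mu_{1/2}$ is at most $t^2+4\cdot\epsilon/8=\epsilon$. Since $\kappa=(s/\epsilon)^{O(\log(1/p))}$, the number of examples is as claimed. ∎

### D.2 Lower bound

Set $a=\lfloor\log(1/(10\epsilon))\rfloor$ and $b=\lfloor\log s\rfloor$, so that $a+b\le n$. Let $f_0=0$. Let $f_1$ indicate that the first $a$ words are present and that at least half of the next $b$ words are present. This function is a sum of at most $2^b\le s$ terms with disjoint supports, so both targets are admissible.

We have $\mu_{1/2}(f_1=1)\ge2^{-a-1}\ge5\epsilon$. By the triangle inequality in $L^2(\mu_{1/2})$, no function has squared error at most $\epsilon$ for both targets. A successful estimator therefore requires the two sample distributions to be at total variation distance at least $1/3$.

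With noiseless labels and $N$ examples, this distance is at most $N\mu_p(f_1=1)$. Since $2\le p^{-1/4}$,
$$\mu_p(f_1=1)\le p^a\,2^b\,p^{b/2}\le p^{(a+b)/4}.$$
We conclude by noting that $a+b\ge\log(s/(40\epsilon))$. ∎

## E The study of $T_\nu$

We prove Theorem 4. The treatment of distant points follows Lovett and Zhang (2015), and the improvement comes from Lemma 1.

Assume that $f\neq0$. After a translation of the cube and a rescaling, we may assume that $|f(\emptyset)|=\max|f|=1$. Set
$$r=\lceil\log k\rceil,\qquad B=100/\nu^3,\qquad\zeta=e^{-50r/\nu}.$$
Call a set $M$ in the support of $f$ *far* if $|M|>Br$. Define
$$E=\{z:\ |z\cap M|<|M|/2\text{ for every far }M\},\qquad\varphi=T_\nu\mathbf 1_E .$$
For a far set $M$, Hoeffding's inequality gives
$$\mathbb P(|\xi\cap M|\ge|M|/2)\le e^{-\nu^2|M|/2}\le\zeta.$$
Consequently, $\varphi(M)\le\zeta$ for every far $M$, and $\varphi(\emptyset)\ge1-2^r\zeta\ge1/2$.

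Apply Lemma 1 to the restriction of $f\varphi$ to the sets that are not far. This restriction has norm at least $1/2$. We obtain a set $S$ with $|S|\le5r$ and
$$\Bigl|\sum_{M\supseteq S}f(M)\varphi(M)\Bigr|\ge\frac12(11B)^{-3r}-2^r\zeta\ge\frac14(11B)^{-3r}. \tag{7}$$
The last step uses $\ln8+3\ln1100+9\ln(1/\nu)\le50/\nu$.

It remains to express the sum in (7) through $T_\nu f$. For $z'\subseteq[n]\setminus S$, let $\psi(z')=\mathbb P\bigl((S\setminus\xi)\cup z'\in E\bigr)$, and set
$$g(z)=\psi(z\setminus S)\prod_{i\in S}\frac{\mathbf 1\{i\in z\}-(1-\nu)/2}{\nu}.$$
Then $|g|\le\nu^{-5r}$. When $z=M\oplus\xi$, the factor indexed by $i$ has mean $\mathbf 1\{i\in M\}$. If moreover $S\subseteq M$, then $\psi(z\setminus S)$ has mean $\varphi(M)$. By independence,
$$T_\nu g(M)=\mathbf 1\{S\subseteq M\}\,\varphi(M).$$

Since $T_\nu$ is self-adjoint, the left-hand side of (7) equals $|\langle T_\nu f,g\rangle|$, which is at most $\nu^{-5r}\|T_\nu f\|_1$. Together with $\|f\|_1\le2^r$, this yields
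$$\frac{\|T_\nu f\|_1}{\|f\|_1}\ge\Bigl(\frac{\nu^{14}}{8\cdot1100^3}\Bigr)^r\ge\Bigl(\frac\nu6\Bigr)^{14r}.\qquad∎$$
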